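# Lower bounds for restarted GMRES on Sylvester equations and an exponential gap with restarted FOM

Claude

*Autonomous unpublished manuscript*

We bound from below the number of restart cycles that block GMRES can need for $AX-XB=C$, with $B$ of order $p$, in exact arithmetic and for the worst right-hand side. For every real $B$ whose eigenvalues have modulus at least 3, and for a fixed restart length, the worst case over $\|A\|_2\le1$ is $\delta^{-2}$ cycles up to factors polynomial in $p$ and $\|B\|_2$, where $\delta=\min_{|z|\le1}\sigma_{\min}(zI-B)$. For the Jordan block $B=3I+\beta J$, this number is bounded if $0\le\beta<2$, where the fields of values are disjoint, and equals $(\beta/2)^{2p+o(p)}$ if $\beta>2$. For symmetric $A$ with sufficiently dense spectrum in $[a,b]\subset(0,\infty)$ and $B=\beta J$, with $\beta$ a large constant, the restart length needed to avoid exponentially many cycles is asymptotic to $p\sqrt{b/a}$. On both Jordan families, restarted FOM needs $O(p)$ cycles for every restart length and every right-hand side.

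**Keywords:** Sylvester equation, GMRES, FOM, restart, field of values, incomplete polynomials

**AMS subject classification:** 65F10, 65F45

## 1. Introduction

We are concerned with the equation
$$\mathcal S(X):=AX-XB=C,\tag{1.1}$$
where $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{p\times p}$ and $C\in\mathbb R^{N\times p}$.

Block GMRES and FOM methods for (1.1) were studied by El Guennouni et al. [5] and by Robbé and Sadkane [12]. Later restarted schemes include [9,16]. By [12, proposition 4.1], a GMRES cycle of length $m$ multiplies the residual norm by at most
$$\big(1-d^2/\|\mathcal S\|^2\big)^{m/2},\qquad d=\operatorname{dist}(\mathcal F(A),\mathcal F(B)),\tag{1.2}$$
where $\mathcal F$ denotes the field of values. By [12, proposition 4.3], however, a cycle can stagnate only if $\mathcal F(A)$ contains an *eigenvalue* of $B$. This leaves open the speed of GMRES when the fields of values overlap but the spectrum of $B$ stays far from $\mathcal F(A)$. Also, the experiments in [12] favor restarted FOM, although GMRES is optimal within each cycle. One may ask how large this advantage can be.

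For linear systems, Simoncini [15] compared the two restarted methods, and He [8] determined the worst asymptotic factor of GMRES(1) for symmetric and shifted skew-symmetric matrices. Vecharynski and Langou [19] prescribed the residual norms of restarted GMRES, and Soodhalter [17] did so in the block case. Their constructions control at most $N$ steps and impose no condition on the field of values. Closest to our method are the alternation of GMRES($N-1$) residuals for symmetric matrices [1,18] and the formula of Liesen and Tichý [10] for the next-to-last residual of a normal matrix. We extend these facts to (1.1), which lets us follow all the cycles of a problem of order at most $p+m$.

Let $\mathcal K_m(A,R)\subset\mathbb R^N$ be spanned by the columns of $R,AR,\dots,A^{m-1}R$. A cycle replaces the residual $R$ by $R-\mathcal S(Z)$, where the columns of $Z$ lie in $\mathcal K_m(A,R)$. GMRES minimizes the Frobenius norm of the new residual, and FOM makes its columns orthogonal to $\mathcal K_m(A,R)$. We start from $X_0=0$ and write $R_k^g$, $R_k^f$ for the residuals after $k$ *cycles*. Define $\rho_m(A,B)$ as the supremum of the $\rho\ge0$ for which some real $C\neq0$ satisfies
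$$\|R_k^g\|_F\ge\tfrac12\rho^k\|C\|_F\quad\text{for all }k\ge0.\tag{1.3}$$
Thus a reduction by a factor 4 takes at least $\log2/\log(1/\rho_m)$ cycles in the worst case. Let $J$ be the $p\times p$ shift, $Je_j=e_{j+1}$ and $Je_p=0$. Our results are the following.

1. Let the eigenvalues of $B$ have modulus at least 3, let $\delta=\min_{|z|\le1}\sigma_{\min}(zI-B)$ and let $m\le p$. Then
$$1-\big(p\|B\|_2/m\big)^{64m}\delta^2\le\sup_{\|A\|_2\le1}\rho_m(A,B)\le(1+\delta^2/6)^{-m/2}.$$
For $B=3I+\beta J$ and $m=o(p)$, any fixed overlap of $\mathcal F(B)$ with the unit disk therefore allows exponentially many cycles (theorem 4.1 and corollary 4.2).

2. Let $A$ be symmetric with sufficiently dense spectrum in $[a,b]\subset(0,\infty)$, and let $B=\beta J$. For fixed $\tau<\sqrt{b/a}$ and a large enough constant $\beta$, every $m\le\tau p$ allows exponentially many cycles. The constant $\sqrt{b/a}$ is sharp (theorem 5.1 and proposition 5.2).

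3. On both Jordan families, with $\beta,a,b$ fixed, FOM reaches a relative residual $\varepsilon$ in $O(p+\log(1/\varepsilon))$ cycles for every $m$ and $C$ (propositions 2.2 and 2.3).

The lower bounds are the main contribution, and we know of no earlier ones of this kind. Section 2 obtains the upper bounds by standard techniques. Section 3 describes a family of residuals on which restarted GMRES acts linearly. Sections 4 and 5 apply this to orthogonal and to symmetric matrices.

Exact arithmetic is assumed, and $^*$ denotes the conjugate transpose. For $\phi(z)=\prod_{j=1}^\nu(z-\xi_j)$ we use the identity
$$\phi(z)I-\phi(B)=(zI-B)\,\phi[z,B],\qquad \phi[z,B]=\sum_{j=1}^\nu\prod_{l<j}(z-\xi_l)\prod_{l>j}(B-\xi_lI).\tag{1.4}$$

## 2. Upper bounds for restarted GMRES and FOM

### 2.1. GMRES

We use the matrix-valued form of the Crouzeix–Palencia theorem [4]: if $G$ is a rational matrix function without poles in $\mathcal F(H)$, then $\|G(H)\|_2\le(1+\sqrt2)\max_{\mathcal F(H)}\|G(z)\|_2$.

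**Proposition 2.1.** Let $A\ne0$, let $\Omega\supset\mathcal F(A)$ be compact, and assume that $\delta=\min_{z\in\Omega}\sigma_{\min}(zI-B)>0$. Then
$$\|R^g_{k+1}\|_F\le\Big(1+\frac{\delta^2}{6\|A\|_2^2}\Big)^{-m/2}\|R_k^g\|_F.$$

*Proof.* The total correction made by $m$ cycles of length one is admissible in a cycle of length $m$, so we may take $m=1$. Let $R=V\Lambda$ be a full rank QR factorization of the residual, and let $H=V^*AV$. Since $\mathcal F(H)\subset\Omega$, the theorem applied to $(zI-B^T)^{-1}$ shows that the solution of $HY-YB=\Lambda$ satisfies $\|Y\|_F\le\sqrt6\,\|R\|_F/\delta$.

The FOM residual $R^f=-(I-VV^*)AVY$ is orthogonal to $R$, and $\|R^f\|_F^2\le\gamma\|R\|_F^2$ with $\gamma=6\|A\|_2^2/\delta^2$. As in the classical relation between the two methods [2], every $(1-t)R+tR^f$ is an admissible residual. Finally, $\min_t((1-t)^2+\gamma t^2)=(1+1/\gamma)^{-1}$. □

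For $\Omega=\mathcal F(A)$ we have $\delta\ge d$, and $\delta>0$ exactly when $\mathcal F(A)$ contains no eigenvalue of $B$. In particular, GMRES converges in all the examples below.

### 2.2. FOM

**Proposition 2.2.** Assume that $\|A\|_2\le1$ and that the eigenvalues of $B$ have modulus at least 3. Then all FOM cycles are defined, and
$$\|R_k^f\|_F\le(4\|B\|_2)^p\,(2/3)^{mk}\,\|C\|_F.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal K_m(A,R)$. The Galerkin equation $\Pi AZ-ZB=R$ has the unique solution $Z=-\sum_{j\ge1}(\Pi A)^{j-1}RB^{-j}$. The new residual is
$$-(I-\Pi)AZ=\sum_{j\ge m}(I-\Pi)A(\Pi A)^{j-1}RB^{-j},$$
since the terms with $j<m$ vanish. The factors to the left of $R$ are contractions, so
$$\|R_k^f\|_F\le\sum_{j_1,\dots,j_k\ge m}\|B^{-(j_1+\dots+j_k)}\|_2\,\|C\|_F.$$
On $|z|=5/2$ we have $\|(B-zI)^{-1}\|_2\le\|B-zI\|_2^{p-1}/|\det(B-zI)|\le2^p(2\|B\|_2)^{p-1}$. Cauchy's estimate gives $\|B^{-j}\|_2\le(4\|B\|_2)^p(2/5)^j$. It remains to note that $\sum_{j\ge m}(2/5)^j\le(2/3)^m$. □

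The next proof uses the energy norm, as is usual for restarted block FOM with positive definite matrices (see [6]).

**Proposition 2.3.** Let $A$ be symmetric with spectrum in $[a,b]\subset(0,\infty)$, let $B=\beta J$ with $\beta>0$, and put $t=\max\{1,\beta(2a+b)/a^2\}$. Then all FOM cycles are defined, and
$$\|R_k^f\|_F\le\sqrt{pb/a}\;t^{p-1}\Big(\frac b{a+b}\Big)^k\|C\|_F.$$

*Proof.* Let $|x|^2=x^*A^{-1}x$, and let $P$ be the projector onto $A\mathcal K_m(A,R)$ that is orthogonal for this norm. Write $r_j,z_j,r_j'$ for the columns of $R$, $Z$ and the new residual $R'$, with $z_{p+1}=0$. The Galerkin conditions read
$$Az_j=P(r_j+\beta z_{j+1}),\qquad r_j'=(I-P)(r_j+\beta z_{j+1}).$$
They determine $z_p,\dots,z_1$ uniquely. Moreover $|(I-P)r_j|\le|r_j-\frac2{a+b}Ar_j|\le\frac{b-a}{b+a}|r_j|$.

Put $\|R\|_t=\sum_jt^{j-1}|r_j|$ and $\epsilon=\beta/t\le a^2/(2a+b)$. Then $a\|Z\|_t\le\|R\|_t+\epsilon\|Z\|_t$, and hence
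$$\|R'\|_t\le\Big(\frac{b-a}{b+a}+\frac\epsilon{a-\epsilon}\Big)\|R\|_t\le\frac b{a+b}\|R\|_t.$$
The result follows from $b^{-1/2}\|R\|_F\le\|R\|_t\le t^{p-1}\sqrt{p/a}\,\|R\|_F$. □

## 3. GMRES cycles whose Krylov subspace is a hyperplane

Let $\chi$ be the minimal polynomial of $B$ and $n$ its degree. In this section $A$ has order $N=n+m$, distinct eigenvalues $\lambda_i$ and characteristic polynomial $\chi_A$. We treat two cases together:

- **(O)** $A$ is orthogonal and the eigenvalues of $B$ have modulus greater than 1. We put $m_0=m-1$.
- **(S)** $A$ is symmetric positive definite and $B=\beta J$ with $\beta>0$. We put $m_0=0$.

Define
$$\omega_i=\frac{\lambda_i^{m_0}\chi(\lambda_i)}{\chi_A'(\lambda_i)}\neq0,\qquad X_i=(\lambda_iI-B)^{-1}.\tag{3.1}$$
Choose orthonormal eigenvectors $u_i$ of $A$, conjugate for conjugate eigenvalues and real for real ones. For a real vector $v=\sum v_iu_i$ and $g\in\mathbb R^p$, the matrix
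$$R(v,g)=\sum_iv_iu_i(X_ig)^*$$
is the unique solution of $A^*R-RB^*=vg^*$, and is therefore real.

Call $g$ *full* if $g,Bg,\dots,B^{n-1}g$ are linearly independent. The vectors that are not full lie in finitely many proper subspaces, namely the null spaces of $f(B)$ for the proper divisors $f$ of $\chi$.

**Lemma 3.1.** Assume that $g$ is full and that all $v_i\ne0$. Let $v'$ be the real vector with coordinates $v_i'=\omega_i/\bar v_i$. Then $\mathcal K_m(A,R(v,g))=(v')^\perp$, and one GMRES cycle maps $R(v,g)$ to its orthogonal projection onto $\{R(v',h):h\in\mathbb R^p\}$.

*Proof.* A vector $w=\sum w_iu_i$ is orthogonal to the Krylov subspace if and only if $\sum_i\bar v_iw_i\bar\lambda_i^jX_ig=0$ for $0\le j<m$. By (1.4),
$$(zI-B)^{-1}=\chi(z)^{-1}\sum_{l=0}^{n-1}\chi_l(z)B^l,\tag{3.2}$$
where $\chi_l$ is monic of degree $n-1-l$. Since $g$ is full, the conditions become
$$\sum_i\frac{\bar v_iw_i}{\chi(\lambda_i)}\,\bar\lambda_i^j\lambda_i^l=0,\qquad0\le j<m,\quad0\le l<n.$$
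In both cases the products $\bar\lambda_i^j\lambda_i^l$ run through $\lambda_i^{r-m_0}$, $0\le r\le N-2$. The solutions of $\sum_ic_i\lambda_i^r=0$, $0\le r\le N-2$, are the multiples of $(1/\chi_A'(\lambda_i))_i$. Hence the solutions $w$ are the multiples of $v'$.

The admissible corrections are thus the $Z$ with $(v')^*Z=0$. A matrix $R'$ is orthogonal to all the corresponding $\mathcal S(Z)$ exactly when $A^*R'-R'B^*=v'h^*$ for some $h$. GMRES projects the residual onto this space. □

To repeat the argument in every cycle, we need the vectors $g$ to remain full. This will follow from the next lemma.

**Lemma 3.2.** The real matrix $M=\sum_i\omega_iX_i^*X_i$ is nonsingular.

*Proof.* In case (O), the relations $X_iB=\lambda_iX_i-I$ and $|\lambda_i|=1$ give
$$M-B^*MB=\sum_i\omega_i(I-\lambda_iB^*)^{-1}+B\sum_i\omega_iX_i.$$
The last sum vanishes by (3.2), because $z^{m-1}\chi_l(z)$ has degree at most $N-2$. Put
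$$f(z)=\frac{z^{m-1}\chi(z)}{\chi_A(z)}=\sum_i\frac{\omega_i}{z-\lambda_i}.\tag{3.3}$$
The first sum equals $E=B^{-*}f(B^{-*})$. This matrix commutes with $B^*$, and it is nonsingular since $f$ has no zero or pole in $0<|z|<1$. Therefore $M=-E\sum_{j\ge1}(B^{-j})^*B^{-j}$ is nonsingular.

In case (S), the entries of $M$ are
$$M_{jk}=\sum_{l=\max(j,k)}^p\beta^{2l-j-k}\sum_i\frac{\lambda_i^{\,p-2-2l+j+k}}{\chi_A'(\lambda_i)}.$$
The exponents of $\lambda_i$ lie between $j+k-p-2$ and $p-2$, and the inner sum vanishes when the exponent is nonnegative. So $M_{jk}=0$ for $j+k>p+1$, while $M_{jk}=(-1)^{N-1}\beta^{p-1}/\prod_i\lambda_i\ne0$ for $j+k=p+1$. □

The following proposition turns the problem into that of choosing eigenvalues and one test vector.

**Proposition 3.3.** Assume that there are a sign $\sigma=\pm1$ and an index set $\mathcal I$ such that $\sigma\omega_i>0$ for $i\notin\mathcal I$ and $\operatorname{Re}(\sigma\omega_i)\le0$ for $i\in\mathcal I$. Then, for every nonzero $g\in\mathbb C^p$,
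$$\rho_m(A,B)\ge1-4p\eta,\qquad\eta=\frac{\sum_{i\in\mathcal I}|\omega_i|\,\|X_ig\|_2^2}{\sum_i|\omega_i|\,\|X_ig\|_2^2}.$$

*Proof.* Let $D_i=\sigma\omega_i/|\omega_i|$, and let $v^{(k)}$ be the real vector with coordinates $D_i^k|\omega_i|^{1/2}$. Then $(v^{(k)})'=\sigma v^{(k+1)}$. The matrix $\Gamma=\sum_i|\omega_i|X_i^*X_i$ is real and positive definite. For real $h,h'$,
$$\|R(v^{(k)},h)\|_F^2=h^*\Gamma h,\qquad\big(R(v^{(k)},h),R(v^{(k+1)},h')\big)_F=\sigma\,h'^*Mh.$$
Take $C=R(v^{(0)},g_0)$ and put $g_k=(\sigma\Gamma^{-1}M)^kg_0$. By lemma 3.2, all the $g_k$ are full unless $g_0$ lies in a countable union of proper subspaces. For a dense set of $g_0\in\mathbb R^p$, lemma 3.1 therefore gives $R_k^g=R(v^{(k)},g_k)$ for all $k$, so that
$$\|R_k^g\|_F=\|T^k\Gamma^{1/2}g_0\|_2,\qquad T=\sigma\Gamma^{-1/2}M\Gamma^{-1/2}.\tag{3.4}$$

We claim that $T$ has an eigenvalue $\zeta$ with $|1-\zeta|\le4p\eta$. If $\mathcal I$ is empty, then $T=I$. Otherwise,
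$$I-T=\sum_{i\in\mathcal I}(1-D_i)\,|\omega_i|\,\Gamma^{-1/2}X_i^*X_i\Gamma^{-1/2}=W_1+\mathrm iW_2$$
with $W_1,W_2$ Hermitian. For $i\in\mathcal I$ we have $|\operatorname{Im}D_i|\le1\le1-\operatorname{Re}D_i\le2$. Hence $W_1\succ0$ and $K=W_1^{-1/2}W_2W_1^{-1/2}$ has norm at most 1. The Rayleigh quotient at $\Gamma^{1/2}g$ shows that $\lambda_{\min}(W_1)\le2\eta$. It follows that
$$\operatorname{Re}\operatorname{trace}(I-T)^{-1}=\operatorname{trace}\big(W_1^{-1/2}(I+K^2)^{-1}W_1^{-1/2}\big)\ge\frac1{4\eta},$$
which proves the claim.

Let $y^*T=\zeta y^*$ with $\|y\|_2=1$. The open set of real $x$ with $|y^*x|>\frac12\|x\|_2$ contains the longer of $\operatorname{Re}y$ and $\operatorname{Im}y$. We may thus choose $g_0$ so that (3.4) holds and $x=\Gamma^{1/2}g_0$ lies in this set. Then $\|R_k^g\|_F\ge|y^*T^kx|\ge\frac12|\zeta|^k\|C\|_F$. □

**Remark 3.4.** These right-hand sides are special. For $m,n\ge2$ the block-Arnoldi algorithm meets a partial breakdown, as in [12, section 5.2], and dependent vectors are dropped in accordance with the definition of $\mathcal K_m$. For $m=1$ and $n=p$, all the residuals have full column rank, so any finite number of cycles depends continuously on $(A,B,C)$ near the example.

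## 4. Case where $A$ is orthogonal

We now show that the square of $\delta$ in proposition 2.1 is necessary for each individual $B$, up to the stated factor. The eigenvalues of $A$ are placed on level sets of a unimodular rational function, a device familiar from Clark's work [3]. The function is chosen so that all but $O(m)$ of the weights (3.1) have the same sign. We do not optimize the constants.

**Theorem 4.1.** Let $B\in\mathbb R^{p\times p}$ have all its eigenvalues of modulus at least 3. Let $L=\|B\|_2$, $\delta=\min_{|z|\le1}\sigma_{\min}(zI-B)$ and $1\le m\le p$. There is a real orthogonal matrix $A$ of order at most $p+m$ such that
$$\rho_m(A,B)\ge1-(pL/m)^{64m}\delta^2.$$

*Proof.* We may assume that $\delta<L^{-32m}$, since otherwise the bound is not positive. If $\mu_1,\dots,\mu_n$ are the zeros of $\chi$, then (1.4) gives
$$\|(zI-B)^{-1}\|_2=\frac{\|\chi[z,B]\|_2}{|\chi(z)|}\le\sum_{j=1}^n\frac{(2L)^{j-1}}{2^j}\le L^n,\qquad|z|\le1.$$
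Hence $n>32m$. By the maximum principle there are $z_*$ and $y\in\mathbb C^p$ with $|z_*|=\|y\|_2=1$ and $\|(z_*I-B)y\|_2=\delta$. Replacing $(A,B)$ by $(-A,-B)$ does not change the residuals, so we may assume that $\operatorname{Re}z_*\le0$.

*Step 1: the eigenvalues.* Put
$$F(z)=\frac{z^{n-m}\chi(1/z)}{\chi(z)}=z^{-m}\prod_{j=1}^n\frac{1-\bar\mu_jz}{z-\mu_j}.$$
Write $F(e^{\mathrm it})=e^{\mathrm i\varphi(t)}$ with $\varphi$ smooth, real and odd. Each factor in the product is a Blaschke factor with its zero in $|z|\le1/3$, so the derivative of its argument lies in $[1/2,2]$. Therefore
$$n/4\le\varphi'\le2n,\qquad\varphi(t+2\pi)=\varphi(t)+2\pi(n-m).$$
Define $z_j=e^{\mathrm it_j}$ by $\varphi(t_j)=j\pi$, and count the indices of the $z_j$ modulo $2(n-m)$. If two indices are at cyclic distance $r$, the corresponding points are at distance at least $r/n$. Also $|t_j|<\pi/4$ for $|j|<2m$.

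We select the $n-m$ points with $j$ even and the $2m$ points with $j$ odd and $|j|<2m$. This set is closed under conjugation. It is thus the spectrum of a real orthogonal matrix $A$ of order $N=n+m$.

*Step 2: the signs of the weights.* The polynomial $U(z)=z^m\chi(z)(1-F(z))$ is real and monic of degree $N$, and $z^NU(1/z)=-U(z)$. Its zeros on the unit circle are the $z_j$ with $j$ even, and they are simple. Its other zeros are those of a real polynomial
$$q(z)=\prod_{l=1}^m(z-\zeta_l)(z-1/\zeta_l),\qquad0<|\zeta_l|<1,\quad F(\zeta_l)=1.$$
Let $\psi(z)=\prod(z-z_j)$, the product being over odd $j$ with $|j|<2m$. The weights are the residues of the function (3.3), which is now
$$f(z)=\frac{q(z)}{z\,\psi(z)\,(1-F(z))}.\tag{4.1}$$
The weight at $z_j$ is consequently
$$-\frac{q(z_j)}{\psi(z_j)\varphi'(t_j)}\quad(j\text{ even}),\qquad\frac{q(z_j)}{2z_j\psi'(z_j)}\quad(j\text{ odd}).\tag{4.2}$$

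Both $q$ and $\psi$ are real and palindromic of degree $2m$, so $\psi/q$ is real on the circle. The weights with $j$ even are therefore real, and they have one sign on the arc $t_{2m-1}<t<2\pi-t_{2m-1}$. For $j$ odd, the derivative $\mathrm iz_j\psi'(z_j)/q(z_j)$ of $\psi/q$ with respect to $t$ is real, so the weight is purely imaginary. Proposition 3.3 thus applies, with $\mathcal I$ containing only points $z_j$ with $|j|<2m$.

*Step 3: the sizes of the weights.* For $1/2\le r=|z|<1$,
$$|F(z)|\le r^{-m}\Big(\frac{3r+1}{3+r}\Big)^n\le e^{(2m-n/2)(1-r)}<1.$$
So $|\zeta_l|<1/2$. Each linear factor of $q$ then varies in modulus by a factor at most 3 on the circle. The maximum $q_+$ and the minimum $q_-$ of $|q|$ there satisfy $q_+\le9^mq_-$.

At most two indices lie at any given cyclic distance from $j$. Hence $|\psi(z_j)|$ for even $j$, and $|\psi'(z_j)|$ for the selected odd $j$, are at least $(m!)^2/n^{2m}$. By (4.2),
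$$|\omega_i|\le q_+K\quad\text{for all }i,\qquad K=(3n/m)^{2m}.\tag{4.3}$$

*Step 4: the test vector.* Put
$$\phi(z)=\prod_{|j|<2m}(z-z_j),\qquad g=\phi(B)(z_*I-B)y,\qquad x(z)=(zI-B)^{-1}g.$$
At a zero of $\phi$ the resolvent cancels one factor of $\phi(B)$, and $\|x\|_2\le(2L)^{4m}\delta$. Thus
$$\sum_{i\in\mathcal I}|\omega_i|\,\|x(\lambda_i)\|_2^2\le4m\,q_+K\,(2L)^{8m}\delta^2.\tag{4.4}$$
The $4m-1$ zeros of $\phi$ are at distance at least $1/2$ from $z_*$. By (1.4) and $\delta<L^{-32m}$,
$$\|x(z_*)\|_2=\|\phi(B)y\|_2\ge2^{1-4m}-4m(2L)^{4m}\delta\ge2^{-4m}.$$

By (3.2), $fx$ has the partial fraction expansion
$$f(z)x(z)=\sum_i\frac{\omega_i\,x(\lambda_i)}{z-\lambda_i}.$$
On the circle, (4.1) gives $|f(z)(z-\lambda_i)|^{-1}\le4^{m+1}n/q_-$. Indeed, at an even node we use $|1-F(z)|\le4n|z-\lambda_i|$ and $|\psi|\le4^m$. At an odd node we use $|1-F|\le2$ and cancel a factor of $\psi$. Letting $z\to z_*$ and applying the Cauchy–Schwarz inequality, (4.3) and $N\le2n$, we obtain
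$$2^{-8m}\le\Big(\frac{4^{m+1}n}{q_-}\Big)^2\,2nq_+K\,\sum_i|\omega_i|\,\|x(\lambda_i)\|_2^2.\tag{4.5}$$

Relations (4.4) and (4.5) yield
$$4p\eta\le512\,mpn^3K^2\,81^m\,2^{20m}L^{8m}\delta^2.$$
Since $p\ge n>32m$, the number $P=(p/m)^m$ is at least $\max\{p,32^m\}$. Hence $512mpn^3\le P^6$, $K^2\le3^{4m}P^4$ and $2^{20m}\le P^4$. As $L\ge3$, we conclude that $4p\eta\le P^{14}L^{16m}\delta^2$. □

The next corollary shows that the hypothesis $d>0$ in (1.2) marks the boundary between a bounded and an exponential number of cycles. Recall that $\mathcal F(3I+\beta J)$ is the disk with center 3 and radius $\beta\cos(\pi/(p+1))$. It meets the unit disk for large $p$ exactly when $\beta>2$.

**Corollary 4.2.** Let $B=3I+\beta J$ with $\beta\ge0$ fixed, and let $\rho^*=\sup_{\|A\|_2\le1}\rho_m(A,B)$.

1. If $\beta<2$, then $\rho^*\le(1-(2-\beta)^2/36)^{m/2}$ for all $p$ and $m$.
2. If $\beta>2$, $p\to\infty$ and $m=o(p)$, then $1-\rho^*=(2/\beta)^{2p+o(p)}$. The worst-case number of GMRES cycles needed to reduce the residual by a factor 4 is $(\beta/2)^{2p+o(p)}$.
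3. For all $\|A\|_2\le1$, all $m$ and all $C$, FOM satisfies $\|R_k^f\|_F\le(12+4\beta)^p(2/3)^{mk}\|C\|_F$.

*Proof.* The first part is (1.2) with $d\ge2-\beta$ and $\|\mathcal S\|\le6$. For $\beta>2$, the expansion $(zI-B)^{-1}=\sum_{j<p}\beta^jJ^j/(z-3)^{j+1}$ gives
$$\beta^{p-1}2^{-p}\le\delta^{-1}\le p\beta^{p-1}2^{-p}.$$
Since $m\log(pL/m)=o(p)$, the second part follows from theorem 4.1 and proposition 2.1. The third part is proposition 2.2. □

## 5. Case where $A$ is symmetric positive definite

We fix $0<a<b$ and take $B=\beta J$. Up to a shift, such a matrix arises in the convection–diffusion example of [12, section 6] when $\alpha_2h_y=1$. We determine the restart length at which the exponential behavior disappears. The threshold comes from Lorentz's incomplete polynomials [11], and the proof uses weighted Fekete points (see [13]).

### 5.1. Restart lengths below $p\sqrt{b/a}$

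**Theorem 5.1.** Let $0<\tau<\sqrt{b/a}$. There are positive constants $\beta_0,h,\kappa,p_0$, depending only on $a,b,\tau$, with the following property. Let $p\ge p_0$, $\beta\ge\beta_0$ and $1\le m\le\tau p$. Let $A$ be any symmetric matrix whose spectrum lies in $[a,b]$ and meets every closed subinterval of length $h/p^2$. Then
$$\rho_m(A,\beta J)\ge1-e^{-\kappa p}.$$

The hypothesis on $A$ holds, for instance, for $\operatorname{tridiag}(-1,3,-1)$ with $[a,b]=[1,5]$, once its order exceeds a suitable multiple of $p^2$.

*Proof.* We may assume that $\tau\ge1$. Choose $0<\epsilon<1/2$ with $\tau+2\epsilon<\sqrt{b/a}$, and put
$$\theta=\frac1{\tau+2\epsilon},\qquad c=\theta^2b\in(a,b),\qquad\ell=\frac{c-a}4,\qquad h=\frac{\theta^2(b-c)}4.$$
Write $p+m=1+2\nu+s$, where $\nu=\min\{\lfloor(p+m-1)/2\rfloor,\lfloor(1-\epsilon)p\rfloor\}$. Then either $s\le1$ or $p+s-1\le m+2\epsilon p$. In both cases,
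$$r:=p+s-1\le p/\theta.\tag{5.1}$$

*Step 1: the eigenvalues.* For large $p$ we can select three groups of eigenvalues of $A$:

- a point $\lambda_1\in[a,a+\ell]$;
- points $\lambda_2<\dots<\lambda_{2\nu+1}$ in $[a+2\ell,a+3\ell]$, with gaps at least $\ell/(4p)$;
- distinct points $y_1,\dots,y_s$ (none if $s=0$) that maximize $\prod_jy_j^p\prod_{j<l}|y_j-y_l|$ among the eigenvalues in $[c,b]$.

Different groups are at distance at least $\ell$. If the columns of $C$ lie in an invariant subspace of $A$, so do those of all the residuals. We may therefore restrict $A$ to the span of one eigenvector for each selected point. We are then in case (S), with $N=p+m$ and $\omega_i=\lambda_i^p/\chi_A'(\lambda_i)$.

Put $\phi(z)=\prod_{j=1}^\nu(z-\lambda_{2j})$ and $\psi(z)=\prod_{j=1}^\nu(z-\lambda_{2j+1})$. The weights alternate in sign along the real axis. Choosing $\sigma\omega_1>0$ in proposition 3.3, we see that $\mathcal I$ contains only zeros of $\phi$ and points $y_j$. The zeros of $\phi$ and $\psi$ interlace, so
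$$\Big|\frac{\phi(\lambda_1)}{\psi(\lambda_1)}\Big|\ge\frac{\lambda_2-\lambda_1}{\lambda_{2\nu+1}-\lambda_1}\ge\frac\ell b,\qquad\Big|\frac{\phi(y_j)}{\psi(y_j)}\Big|\le\frac{y_j-\lambda_2}{y_j-\lambda_{2\nu+1}}\le\frac b\ell.\tag{5.2}$$

*Step 2: incomplete polynomials.* The polynomial $w_j(z)=z^p\prod_{l\ne j}(z-y_l)$ has degree $r$. Among the eigenvalues of the original matrix in $[c,b]$, its modulus is largest at $y_j$. On this interval, Markov's inequality reads $\max|w_j'|\le2r^2(b-c)^{-1}\max|w_j|$. Together with (5.1) and the choice of $h$, it gives
$$\max_{[c,b]}|w_j|\le2|w_j(y_j)|.\tag{5.3}$$

The function $u(z)=\sqrt{(c-z)/(b-z)}$ maps the complement of $[c,b]$ in the extended plane onto the right half-plane, with $u(\infty)=1$ and $u(0)=\theta$. Hence
$$w_j(z)\Big(\frac{1-u}{1+u}\Big)^r\Big(\frac{\theta+u}{\theta-u}\Big)^p$$
is holomorphic there, and its boundary modulus is $|w_j|$. Let $\kappa$ be the minimum over $z\in[a,a+\ell]$ of $\operatorname{artanh}(u/\theta)-\theta^{-1}\operatorname{artanh}u$. Since $0<u<\theta<1$ on that interval, the power series shows that $\kappa>0$. The maximum principle, (5.1) and (5.3) yield
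$$|w_j(\lambda_1)|\le2e^{-2\kappa p}|w_j(y_j)|.\tag{5.4}$$

*Step 3: the test vector.* Assume that $\beta\ge\max\{1,2b\}$ and take $g=\phi(B)e_1$. By (1.4),
$$(zI-B)^{-1}g=\phi(z)(zI-B)^{-1}e_1-\phi[z,B]e_1.$$
For $z\in[a,b]$, the second term has norm at most $E=p(2\beta)^\nu$, and its last coordinate is zero because $\nu<p$. The last coordinate of the first term has modulus $\xi(z)=\beta^{p-1}|\phi(z)|z^{-p}$, and its norm is at most $2\xi(z)$. Therefore
$$\xi(\lambda_i)\le\|X_ig\|_2\le2\xi(\lambda_i)+E.\tag{5.5}$$
At each selected eigenvalue put
$$\mu(\lambda_i)=|\omega_i|\,\xi(\lambda_i)^2=\frac{\beta^{2p-2}\phi(\lambda_i)^2}{\lambda_i^p\,|\chi_A'(\lambda_i)|}.$$
This quantity vanishes at the zeros of $\phi$. By (5.2) and (5.4),
$$\frac{\mu(y_j)}{\mu(\lambda_1)}=\Big|\frac{\phi(y_j)\,\psi(\lambda_1)\,w_j(\lambda_1)}{\psi(y_j)\,\phi(\lambda_1)\,w_j(y_j)}\Big|\le2(b/\ell)^2e^{-2\kappa p}.\tag{5.6}$$

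*Step 4: the remainder.* There is a constant $K=K(a,b,\tau)$ such that
$$|\omega_i|\le K^p\quad\text{for all }i,\qquad\mu(\lambda_1)\ge\beta^{2p-2}K^{-p}.\tag{5.7}$$
The second bound holds because (5.2) gives $\mu(\lambda_1)\ge\beta^{2p-2}(\ell/b)b^{-p-s}$. For the first, we bound from below the product of at most $(1+\tau)p$ distances that forms $|\chi_A'(\lambda_i)|$.

- Distances to the other groups are at least $\ell$.
- Within the second group, the product is at least $(\ell/(4p))^{2\nu-1}j!\,l!$ for some $j+l=2\nu-1$. Since $j!/p^j\ge e^{-p}$, this is at least $(\ell/4)^{2\nu-1}e^{-2p}$.
- Within the third group, (5.3) and Chebyshev's bound for monic polynomials give $\prod_{l\ne j}|y_j-y_l|\ge\frac12(c/b)^p((b-c)/4)^{s-1}$.

Combining (5.5)–(5.7) with $\nu\le(1-\epsilon)p$, we find
$$\eta\le\frac{8\sum_j\mu(y_j)+2NK^pE^2}{\mu(\lambda_1)}\le16N(b/\ell)^2e^{-2\kappa p}+2Np^2(2K)^{2p}\beta^{2-2\epsilon p}.$$
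Choose $\beta_0\ge\max\{1,2b\}$ with $\beta_0^\epsilon\ge4K^2e^{2\kappa}$. For $\beta\ge\beta_0$ and $\epsilon p\ge2$, we obtain $4p\eta=O(p^4e^{-2\kappa p})$. This is at most $e^{-\kappa p}$ for large $p$, and proposition 3.3 completes the proof. □

### 5.2. Restart lengths above $p\sqrt{b/a}$

We use the theorem of Saff and Varga [14] and von Golitschek [7]: if $0<\theta<1$ and $\theta^2<\alpha<1$, every continuous function on $[\alpha,1]$ is a uniform limit of polynomials $\sum_{\theta r\le j\le r}c_jx^j$ with $r\ge1$.

**Proposition 5.2.** Let $\tau>\sqrt{b/a}$. There are positive constants $\kappa,p_0$, depending only on $a,b,\tau$, such that for $p\ge p_0$ and $m\ge\tau p$,
$$\|R_{k+1}^g\|_F\le e^{-\kappa p}\|R_k^g\|_F$$
for every symmetric $A$ with spectrum in $[a,b]$, every nilpotent $B$ and every $C$.

*Proof.* Choose $0<\theta<\sqrt{a/b}$ and $0<\epsilon<1$ with $(1-\epsilon)\theta\tau>1$. There are $r\ge1$ and a real polynomial $Q_0$ of degree at most $r$, vanishing to order at least $\theta r$ at 0, such that $|1-Q_0|\le8^{-1/\epsilon}$ on $[a,b]$. With $l=\lfloor m/r\rfloor$, put
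$$Q=\sum_{0\le j\le\epsilon l}\binom ljQ_0^{\,l-j}(1-Q_0)^j.$$
The omitted terms of the binomial expansion give $|1-Q|\le4^l8^{-l}=2^{-l}$ on $[a,b]$. Moreover, $Q$ has degree at most $m$ and vanishes at 0 to order at least $(1-\epsilon)\theta(m-r)$. This exceeds $p$ for large $p$, so $Q(B)=0$.

The classical identity $A^jR-RB^j=\mathcal S\big(\sum_{i<j}A^iRB^{j-1-i}\big)$ now shows that $Q(A)R=\mathcal S(Z)$ for an admissible correction $Z$. A cycle therefore multiplies the residual norm by at most $\|I-Q(A)\|_2\le2^{-l}$. □

## 6. Conclusion

Separating $\mathcal F(A)$ from the spectrum of $B$ makes restarted GMRES converge, but it does not make it fast. For $\|A\|_2\le1$, eigenvalues of $B$ of modulus at least 3 and a fixed restart length, the worst-case number of cycles is $\delta^{-2}$ up to factors polynomial in $p$ and $\|B\|_2$. For the Jordan blocks $3I+\beta J$ it becomes exponential as soon as $\beta>2$, which is where the hypothesis of Robbé and Sadkane fails for large $p$. For symmetric positive definite $A$ with dense enough spectrum and $B=\beta J$ with large $\beta$, the exponential behavior persists up to restart lengths asymptotic to $p\sqrt{b/a}$. On both families restarted FOM needs only $O(p)$ cycles, so its advantage over GMRES can be exponential. These are worst-case statements in exact arithmetic. The behavior for random right-hand sides remains open.
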